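\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}

\title{Reputation-based Persuasion Platforms:\\
A Short Proof and a Closed-form Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Arieli, Madmon and Tennenholtz on reputation-based persuasion platforms. Their model has finitely many user types, binary product quality, stationary policies and exact feedback. The platform permanently punishes a sender who sells a bad product after a signal on which truthfulness was required. The theorem says that some optimal policy is Pareto-efficient and, on the remaining signals, gives the sender no benefit from further information about users. We observe that, once truthfulness is required with positive probability, incentive compatibility is a constant lower bound on the sender's utility. An optimal policy can then be written down and checked directly. The same argument gives a closed-form solution to the platform's problem in this model, which the original paper left open.
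\end{abstract}

\section{Introduction}

\paragraph{Persuasion platforms}
A seller who knows the quality of its product may gain by sometimes recommending a bad one. How often it can do so depends on the buyer, and an online platform usually knows more about the buyer than the seller does. \citet{amt}, henceforth AMT, ask what a platform that cares about its users should tell the seller. They show that the one-shot version of this question is a market segmentation problem in the sense of \citet{bbm}.

\paragraph{Reputation-based persuasion platforms}
In the repeated version, the platform also marks some of its signals as \emph{truthful}, and expels the sender if a bad product is sold after one of them. The main theorem of AMT (their Theorem~3) states that some optimal stationary policy is Pareto-efficient and treats the users who receive the other signals as in the one-shot solution. Their proof uses eight lemmas, the results of \citet{bbm} and Blackwell's theorem. It perturbs an optimal policy whose probability of a truthful signal is minimal, and it takes the existence of such a policy for granted. The theorem reduces the platform's problem to a finite-dimensional program, which AMT describe as non-convex and solve by exhaustive search in an example.

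\paragraph{Our contribution}
We prove the theorem from one observation. On a truthful signal, the sender's additional sales are sales of bad products, and these are exactly the events that lead to expulsion. The gain from cheating is therefore at most the probability of being caught, with equality when the sender lies rarely enough to keep every user. As a result, a policy that uses truthful signals is incentive-compatible if and only if the sender's utility is at least
\[
c=\bar u+\frac{1-\delta}{\delta},
\]
where $\bar u$ is its utility after expulsion and $\delta$ is its discount factor. This condition does not involve the posteriors.

The rest is a direct verification. We bound the sender's utility from below, bound the total utility from above, and exhibit a policy that meets both bounds. The policy tosses a coin, independently of the user's type, and either requires truthfulness or applies the one-shot segmentation of the prior. We also prove that this segmentation exists, so no outside result is used. Beyond the statement of AMT, the proof establishes that an optimum exists and computes it.

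\paragraph{Paper structure}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:oneshot} recalls the one-shot model and the segmentation we need. Section~\ref{sec:rep} recalls the repeated model, states and proves the theorem, and solves the numerical example of AMT. Section~\ref{sec:discussion} concludes. The appendix proves the two lemmas, and treats the variant in which different signals must induce different posteriors.

\section{Related Work}
\label{sec:related}

The model and the theorem are due to \citet{amt}, who build on the Bayesian persuasion framework of \citet{kg}. Theirs is the only earlier proof we know of, and we refer to the numbering in the July 2024 arXiv version. We borrow their translation of persuasion thresholds into valuations and their notion of lowest-type targeting. They also derive a system of incentive constraints, one for each type. Our Lemma~\ref{lem:ic} amounts to noticing that the first of these implies all the others, although we prove it directly.

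Lemma~\ref{lem:seg} is the consumer-optimal segmentation of \citet{bbm}. The idea of its proof, which pools the lowest type with a common fraction of all higher types, is theirs as well. \citet{kuwahara} shows that it can matter in their model whether two segments may have the same distribution, and separates coinciding segments by a perturbation. We meet the same issue in Appendix~\ref{app:distinct}.

That honesty requires a minimal continuation rent is a classical idea. It appears as the quality-assuring premium of \citet{kl} and as the no-shirking condition of \citet{ss}, and the computation behind Lemma~\ref{lem:ic} is of this standard kind. What we add is that in the model of AMT the required rent is the same for all policies that use truthful signals, and that this solves the platform's problem.

\section{Persuasion Platforms}
\label{sec:oneshot}

\subsection{The Model}

Users have types $0<\theta_1<\dots<\theta_n$, drawn from a prior $x^*$. Independently, the product is good with probability $\mu\in(0,1)$ and bad otherwise. A user of type $\theta_j$ gets $\theta_j$ from buying a good product, $-1$ from buying a bad one, and $0$ from not buying. The sender gets $1$ for each sale. The platform's utility is the expected utility of the user.

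The platform sees the type and commits to a signaling policy $\sigma$ with a finite set of signals $S$. Signal $s$ has probability $\alpha^s>0$ and induces a posterior $x^s$ over types. The only restriction is $\sum_s\alpha^sx^s=x^*$, since such a family is implemented by sending $s$ to type $\theta_j$ with probability $\alpha^sx^s_j/x^*_j$.

The sender sees the signal and the quality. It always recommends a good product, and commits to a probability $p(s)\in[0,1]$ of recommending a bad one. A user of type $\theta_j$ \emph{follows} the recommendation if $p(s)\le\tau_j$, and otherwise does not buy, where\footnote{AMT write the threshold without the cap at $1$. The cap does not change who follows, and it lets us cover all parameter values.}
\[
\tau_j=\min\Big\{1,\frac{\mu\theta_j}{1-\mu}\Big\}>0 .
\]
At a posterior $x$, the utilities from a lying probability $p$ are thus
\[
U_S(p;x)=\sum_{j:\,\tau_j\ge p}x_j\big(\mu+(1-\mu)p\big),\qquad
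U_P(p;x)=\sum_{j:\,\tau_j\ge p}x_j\big(\mu\theta_j-(1-\mu)p\big).
\]
Their averages over signals are $U_S(\sigma,p)$ and $U_P(\sigma,p)$. A user of type $\theta_j$ contributes $\mu(1+\theta_j)$ to the sum of the two utilities if it follows, and $0$ otherwise. Hence, for all $\sigma$ and $p$,
\begin{equation}
\label{eq:welfare}
U_S(\sigma,p)+U_P(\sigma,p)\le W:=\mu\sum_{j=1}^n x^*_j(1+\theta_j),
\end{equation}
with equality when every user follows.

The function $U_S(\cdot\,;x)$ is maximized only at thresholds, because any other $p$ with a positive payoff can be raised without losing a user. The \emph{greedy} strategy $p^*$ selects the smallest maximizer at each posterior.

\subsection{Market Segmentation}

Let $v_j=\mu+(1-\mu)\tau_j$, so that $\mu<v_1\le\dots\le v_n$. For $z\in\mathbb R^n_+$ put
\[
|z|=\sum_j z_j,\qquad R(z)=\max_{k}\;v_k\sum_{j\ge k}z_j .
\]
Then $R(tz)=tR(z)$ for $t\ge0$, and $R(x)=U_S(p^*;x)$ for every posterior $x$. So a signal with probability $|z|$ and posterior $z/|z|$ contributes $R(z)$ to the utility of a greedy sender. We write
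\[
M=R(x^*)\ge v_1>\mu
\]
for the utility of a greedy sender who has no information about the user.

\begin{definition}
A nonzero $z\in\mathbb R^n_+$ is lowest-type-targeting if $R(z)=v_\ell|z|$, where $\ell=\min\supp z$.
\end{definition}

For such a vector, $\tau_\ell$ is optimal for the sender at the posterior $z/|z|$. The greedy strategy picks the smallest maximizer, so every user at this posterior follows it.

\begin{lemma}[\citealp{bbm}]
\label{lem:seg}
Every nonzero $z\in\mathbb R^n_+$ is a sum of lowest-type-targeting vectors $z^1,\dots,z^m$ with $\sum_iR(z^i)=R(z)$.
\end{lemma}

\section{Reputation-based Persuasion Platforms}
\label{sec:rep}

\subsection{The Model}

The interaction is now repeated, with a new myopic user and a new product drawn independently in each period. A platform policy, still denoted by $\sigma$, consists of a stationary signaling policy and a set $S_T\subseteq S$ of truthful signals. The sender responds with a stationary strategy $p$. If a bad product is bought after a signal in $S_T$, the sender is expelled and gets $\bar u<M$ in every later period. The sender discounts by $\delta\in(0,1)$, and we normalize its discounted payoff by the factor $1-\delta$.

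The \emph{truthful} strategy $p_T$ equals $0$ on $S_T$ and is greedy elsewhere. It never leads to expulsion, so its discounted payoff is $V(\sigma):=U_S(\sigma,p_T)$.

\begin{definition}
A policy $\sigma$ is incentive-compatible (IC) if $p_T$ is a best response to it. It is optimal if it is IC and maximizes $U_P(\sigma,p_T)$ among IC policies.
\end{definition}

\begin{definition}
A policy $\sigma$ is Pareto-efficient if every policy that strictly raises one of $U_S(\cdot,p_T)$ and $U_P(\cdot,p_T)$ above its value at $\sigma$ strictly lowers the other.
\end{definition}

Let $\alpha^T$ be the probability of $S_T$. We write $\sigma_F$ for the policy conditioned on the signal lying outside $S_T$, and $x^F$ for its mean posterior. As in the program of AMT (their Corollary~4), both $\alpha^T=0$ and $\alpha^T=1$ are allowed. In the latter case $\sigma_F$ is undefined, and conditions on it are void.

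\subsection{Optimal Platform Policy Characterization}

Define
\[
c=\bar u+\frac{1-\delta}{\delta},\qquad
V^*=\min\big\{M,\max\{\mu,c\}\big\},\qquad
\alpha^*=\frac{M-V^*}{M-\mu}.
\]
Since $\mu\le V^*\le M$, we have $\alpha^*\in[0,1]$. Part~(i) below is Theorem~3 of AMT.

\begin{theorem}
\label{thm:main}
In the model above:
\begin{enumerate}
\item[(i)] There is a Pareto-efficient optimal policy $\sigma$ with $U_S(\sigma_F,p^*)=U_S(p^*;x^F)$.
\item[(ii)] One such policy sends a single truthful signal with probability $\alpha^*$, independently of the user's type, and otherwise segments $x^*$ as in Lemma~\ref{lem:seg}. It gives $V^*$ to the sender and $W-V^*$ to the platform.
\end{enumerate}
\end{theorem}

In part~(ii), a truthful and a non-truthful signal may induce the same posterior. AMT also describe policies as distributions over posteriors, which excludes this. Appendix~\ref{app:distinct} shows that part~(i) holds under that description too. So do the utilities in part~(ii), provided the prior is not a point mass.

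\begin{corollary}
\label{cor:all}
Every optimal policy is Pareto-efficient and gives the sender $V^*$. If $c\le\mu$, every optimal policy has $\alpha^T=1$. If $c>M$, every optimal policy has $\alpha^T=0$.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}}

Besides Lemma~\ref{lem:seg}, we need only the following description of incentive compatibility.

\begin{lemma}
\label{lem:ic}
A policy $\sigma$ is IC if and only if $\alpha^T=0$ or $V(\sigma)\ge c$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We first bound the platform's utility. Let $\tilde\sigma$ be any IC policy. If it has no truthful signal, then $V(\tilde\sigma)\ge M$, because the sender could ignore the signals and always play $p^*(x^*)$. Otherwise $V(\tilde\sigma)\ge c$ by Lemma~\ref{lem:ic}, and $V(\tilde\sigma)\ge\mu$ because $p_T$ earns at least $\mu$ after every signal. In both cases $V(\tilde\sigma)\ge V^*$, and \eqref{eq:welfare} gives
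\begin{equation}
\label{eq:bound}
U_P(\tilde\sigma,p_T)\le W-V(\tilde\sigma)\le W-V^*.
\end{equation}

We now attain this bound. Write $x^*=z^1+\dots+z^m$ as in Lemma~\ref{lem:seg}. Let $\sigma$ have a truthful signal with probability $\alpha^*$ and posterior $x^*$. For each $i$, let it also have a non-truthful signal with probability $(1-\alpha^*)|z^i|$ and posterior $z^i/|z^i|$. Signals of probability zero are omitted. If $\alpha^*<1$, then $x^F=x^*$ and
\[
U_S(\sigma_F,p^*)=\sum_iR(z^i)=M=U_S(p^*;x^F),
\]
which is the required equality. For every value of $\alpha^*$ we therefore have
\[
V(\sigma)=\alpha^*\mu+(1-\alpha^*)M=V^*.
\]
If $\alpha^*>0$, then $V^*<M$, and so $V^*=\max\{\mu,c\}\ge c$. Thus $\sigma$ is IC by Lemma~\ref{lem:ic}.

Every user follows $p_T$, since the sender does not lie on the truthful signal and each $z^i$ is lowest-type-targeting. So $\sigma$ attains equality in \eqref{eq:welfare}. It maximizes the sum of the two utilities over all policies, and is therefore Pareto-efficient. Finally, $U_P(\sigma,p_T)=W-V^*$, so $\sigma$ is optimal by \eqref{eq:bound}.
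\end{proof}

Corollary~\ref{cor:all} follows because an optimal policy makes both inequalities in \eqref{eq:bound} tight. If $c\le\mu$, the sender then gets $\mu$. This rules out non-truthful signals, on which it earns at least $v_1>\mu$. If $c>M$, the sender gets $M<c$, which rules out truthful signals by Lemma~\ref{lem:ic}.

\subsection{A Numerical Example: Binary User Type}

AMT take $\mu=\frac12$, $\theta_1=\frac1{10}$, $\theta_2=\frac7{10}$ and $\bar u=0.1$. Then $v_1=0.55$, $v_2=0.85$ and $c=1/\delta-0.9$. Put $\delta_0=1/(M+0.9)$. By Theorem~\ref{thm:main}, the sender's utility under an optimal policy is
\[
V^*=\begin{cases}
M & \delta\le\delta_0,\\
1/\delta-0.9 & \delta_0\le\delta\le 5/7,\\
1/2 & \delta\ge 5/7 .
\end{cases}
\]
Their three priors give the following values.
\begin{center}
\begin{tabular}{cccc}
\toprule
$x^*$ & $M$ & $W$ & $\delta_0$\\
\midrule
$(0.3,0.7)$ & $0.595$ & $0.76$ & $200/299$\\
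$(0.5,0.5)$ & $0.55$ & $0.70$ & $20/29$\\
$(0.7,0.3)$ & $0.55$ & $0.64$ & $20/29$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{An optimal policy}
Take $x^*=(0.3,0.7)$ and $\delta=0.7$. Then $V^*=37/70$, and the platform requires truthfulness with probability $93/133$. Otherwise it splits the prior into $z^1=(0.3,0.55)$ and $z^2=(0,0.15)$. The average user utility is $81/350\approx0.231$, compared with $W-M=0.165$ in the one-shot model.

\paragraph{The truthful posterior}
In the solutions that AMT find by search, the truthful posterior leans toward the harder-to-persuade type as $\delta$ falls. Theorem~\ref{thm:main} shows that optimality does not force this. For every $\delta$, some optimal policy gives all types the same chance of a truthful signal.

\section{Discussion}
\label{sec:discussion}

In this model, reputation affects the optimum only through the number $c$. The platform lowers the sender's utility from $M$ toward the fully truthful level $\mu$, and stops when the sender has just enough to lose from expulsion. No total utility is lost along the way, so the users gain all that the sender gives up.

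The argument also covers a bad sale that is detected only with probability $\rho\in(0,1]$, provided there are no false reports. The probability of expulsion in the proof of Lemma~\ref{lem:ic} becomes $\rho q$, and $c$ becomes $\bar u+(1-\delta)/(\delta\rho)$. We do not treat false reports, under which even a truthful sender may be expelled, or non-stationary platform policies.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:seg}}
\label{app:seg}

\begin{proof}
We use induction on the size of $\supp z$. If $z$ is lowest-type-targeting, as it is when its support is a singleton, take $m=1$. Otherwise let $\ell=\min\supp z$ and write $z=z_\ell e_\ell+y$, where $e_\ell$ is the $\ell$th unit vector and $y\ne0$ is supported above $\ell$. Separating $k\le\ell$ from $k>\ell$ in the definition of $R$ gives
\[
R(z_\ell e_\ell+ty)=\max\big\{v_\ell(z_\ell+t|y|),\;tR(y)\big\}\qquad(0\le t\le1).
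\]
At $t=0$ the first term is strictly larger. At $t=1$ the second is strictly larger, since $z$ is not lowest-type-targeting; in particular, $R(z)=R(y)$. Choose $t\in(0,1)$ at which the two terms are equal. Then $z^1=z_\ell e_\ell+ty$ is lowest-type-targeting and $R(z^1)=tR(z)$. The remainder $z-z^1=(1-t)y$ has a smaller support and satisfies $R(z-z^1)=(1-t)R(z)$. Apply the induction hypothesis to it.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ic}}

\begin{proof}
Write $V=V(\sigma)$ and fix a sender strategy $p$. Let $u=U_S(\sigma,p)$, and let $q$ be the probability that, in one period of play, the signal is truthful and a bad product is bought. The discounted payoff $G$ of $p$ satisfies $G=(1-\delta)u+\delta\big(q\bar u+(1-q)G\big)$. Rearranging,
\begin{equation}
\label{eq:ic}
(1-\delta+\delta q)(G-V)=(1-\delta)(u-V-q)+\delta q\,(c-V).
\end{equation}

Outside $S_T$, the strategy $p$ earns no more than the greedy strategy. On $S_T$, it sells no more good products than $p_T$, which sells them all, and its bad sales contribute exactly $q$. Hence $u-V\le q$. If $\alpha^T=0$, so that $q=0$, or if $V\ge c$, the right-hand side of \eqref{eq:ic} is nonpositive. Then $G\le V$ for every $p$, and $\sigma$ is IC.

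Conversely, suppose $\alpha^T>0$ and $V<c$. Let $p$ equal $\tau_1$ on $S_T$ and be greedy elsewhere. All users still follow on $S_T$, so $u-V=q=\alpha^T(1-\mu)\tau_1>0$. By \eqref{eq:ic}, $G>V$, and $\sigma$ is not IC.
\end{proof}

\subsection{Policies as Distributions over Posteriors}
\label{app:distinct}

Suppose that different signals must induce different posteriors. This only shrinks the set of policies, so \eqref{eq:welfare} and \eqref{eq:bound} remain valid. It remains to find a suitable policy with distinct posteriors. Let $\ell=\min\supp x^*$.

The vectors $z^i$ built in Appendix~\ref{app:seg} have different lowest types, so their posteriors are distinct. If $m\ge2$, none of these posteriors is $x^*$: the first gives type $\theta_\ell$ more weight than $x^*$ does, and the others give it none. The policy of Theorem~\ref{thm:main} thus needs a change only when $m=1$ and $0<\alpha^*<1$. In that case $M=v_\ell$.

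If $\supp x^*$ contains some $h>\ell$, take $0<\varepsilon<\min\{x^*_\ell,x^*_h\}$. Use a truthful posterior $x^T$ with probability $\alpha^*$ and a non-truthful posterior $x^F$ otherwise, where
\[
x^T=x^*+(1-\alpha^*)\varepsilon(e_h-e_\ell),\qquad
x^F=x^*-\alpha^*\varepsilon(e_h-e_\ell).
\]
These posteriors are distinct and average to $x^*$. The vector $x^F$ has lowest type $\theta_\ell$, and its tail sums are at most those of $x^*$. Hence $v_\ell\le R(x^F)\le R(x^*)=v_\ell$. So $x^F$ is lowest-type-targeting with $R(x^F)=M$, and the verification in the proof of Theorem~\ref{thm:main} applies unchanged.

If $x^*$ is a point mass, there are only two policies, since the single posterior is either truthful or not. Both attain equality in \eqref{eq:welfare}, and both satisfy the equality in part~(i), trivially or vacuously. The non-truthful one is IC, so an optimal policy exists, and it satisfies part~(i).

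\end{document}
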